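# The Exact Price of Double Resilience When Combining Experimental and Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial combined with an observational study identifies a treatment effect if the trial is externally valid, and also if the observational study is unconfounded. The no-free-lunch theorem of Parikh et al. (2023) says that no single estimator works in both cases. We replace this qualitative statement by the asymptotic minimax risk, including its constant, and by the exact trade-off between the worst-case risks under the two assumptions. One formula covers every tail envelope with finite variance, every lower bound on the dispersion of the observational population relative to the trial, and every rate of black-box nuisance estimation. It also locates the boundary of the impossibility. Unbiased estimation is always impossible. Consistent estimation is possible exactly when the observational population is known to be at least as dispersed as the trial and the tails are lighter than exponential. In that case a test tells which assumption failed, and one estimator is root-$n$ normal at every fixed law satisfying either assumption.

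**Keywords:** Data Fusion, External Validity, Unobserved Confounding, Minimax Risk, Convex Order

## 1. Introduction

When a trial and an observational study disagree, there are two standard explanations. The trial participants may differ from other people in unmeasured ways, so that external validity fails. Or treatment choice in the observational study may depend on unmeasured variables, so that ignorability fails. The two explanations call for different estimators. Parikh et al. (2023) call an estimator *doubly resilient* if it is unbiased and consistent whenever at least one of the two assumptions holds, and they prove that none exists.

Their theorem does not say how large the unavoidable error is, or whether the obstacle is unbiasedness or consistency. Nor does it say which restrictions on the outcomes would remove the obstacle. We answer these questions for a family of nonparametric models. Its least restrictive members are their model with a moment bound added.

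Our main result, Theorem 1, gives an explicit quantity $\Delta_n$ with the following property. For every estimator, the worst-case risks under the two assumptions add up to at least $(1-o(1))\Delta_n$, and every division of $\Delta_n$ between them is attained. This holds for both average and conditional effects. Theorem 2 determines when consistency is possible and rules out unbiasedness throughout the family. Theorem 3 gives the sharp size of discrepancy at which one can tell which assumption failed. Theorem 4 gives root-$n$ inference.

Section 2 reviews related work and Section 3 sets out the model. Section 4 states the main result. Sections 5 and 6 construct the test and the estimator, and Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

Four lines of work bear on the problem.

**Comparing Experimental and Observational Studies.** Parikh et al. (2023) and Hussain et al. (2023) test the two assumptions jointly, so a rejection does not say which one failed. De Bartolomeis et al. (2023) assume transportability and bound the strength of confounding from below. Demirel et al. (2025) share our aim of attributing a discrepancy to its cause. They relate the bias to predictive performance under generative models for the bias mechanisms. None of these papers gives the minimax risk when the valid assumption is unknown.

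**Inference When One of Several Assumptions Holds.** García Meixide and Ríos Insua (2026, Section 3.4) review this area. The target lies in a finite set of candidates, a union of confidence intervals covers it, and testable implications can be used to weight the candidates. We use one such implication, a form of the instrumental inequality (Manski, 1990; Pearl, 1995; Kitagawa, 2021). The inequality is classical. Our contribution is to compute how well it separates the two assumptions and to prove that no other procedure does better.

**Information in the Tails.** Using tails to overcome selection goes back at least to Chamberlain (1986). Cai et al. (2025) characterize identification without unconfoundedness through density ratios within a class of outcome laws. The closest rates to ours come from missing data. Ma et al. (2024, 2026) obtain the rate $(\log n)^{-1/2}$ for a Gaussian mean under nonignorable missingness. For nonparametric bounded or sub-Gaussian classes, Ma et al. (2026) show that confidence intervals cannot shrink. In our problem the error laws are unknown and vary arbitrarily with the covariates, yet the second study can make consistency possible. Tail means also describe worst-case selection in sensitivity analysis (Dorn and Guo, 2023). The new step here is to iterate a tail-mean inequality between the two studies and to find the laws for which the iteration is exact.

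**Black-Box Nuisance Estimation.** We use the structure-agnostic formulation of Balakrishnan et al. (2023), and our lower bound uses random perturbations on many small cells, as is standard there. Our estimator combines two standard augmented weighting estimators (Robins et al., 1994; Dahabreh et al., 2019), analyzed as in Chernozhukov et al. (2018).

## 3. Preliminaries

### 3.1 Notation

A unit has covariates $X\in\mathbb R^d$ with law $P_X$, a study indicator $S$ (with $S=1$ in the trial), a binary treatment $T$, and potential outcomes $Y(0),Y(1)$. We observe $(X,S,T,Y)$, where $Y=Y(T)$. Put
$$\mu(x,t,s)=\mathbb E[Y\mid X=x,T=t,S=s],\quad e(x,t,s)=\Pr(T=t\mid X=x,S=s),\quad p(x)=\Pr(S=1\mid X=x).$$
The letter $e$ always denotes a probability. Let $P_{x,t}$ and $Q_{x,t}$ be the laws of $Y$ given $X=x,T=t$ in the trial and in the observational study. Their means differ by $\delta(x,t)=\mu(x,t,0)-\mu(x,t,1)$.

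The targets are $g(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ and $\tau=\mathbb E g(X)$. Norms of functions of $x$ are taken under $P_X$, and $\mathbb P_n$ is the sample average. We write $\langle u\rangle$ for the point mass at $u$, and $c+aF$ for the image of a law $F$ under $y\mapsto c+ay$.

For a law $F$ with mean zero, define
$$z_F(v)=\inf\{u:F((u,\infty))\le v\},\qquad \Psi_F(\alpha)=\int_0^\alpha z_F(v)\,dv .$$
The *convex order* $F\preceq F'$ means that $\int f\,dF\le\int f\,dF'$ for all convex $f$. It is preserved by mixing and by reflection. For mean-zero laws it is equivalent to $\Psi_F\le\Psi_{F'}$ on $[0,1]$ (Shaked and Shanthikumar, 2007, Theorem 3.A.5).

### 3.2 Assumptions

Fix a symmetric, nondegenerate law $F^*$ with finite variance, called the *envelope*. Write $\Psi=\Psi_{F^*}$, and let
$$b(\alpha)=\Psi(\alpha)/\alpha$$
be the mean of its top $\alpha$ fraction. Fix also $a\in[0,1]$, $\kappa\in(0,1/2)$, $q\in[2,\infty)$ and $M\ge b(\kappa)$.

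**A1 (Data Distribution).** The $n$ units are i.i.d., and $p$ and $e$ take values in $[\kappa,1-\kappa]$.

**A2 (Internal Validity).** $(Y(0),Y(1))\perp T\mid X,S=1$.

**A3 (External Validity).** $(Y(0),Y(1))\perp S\mid X$.

**A4 (Conditional Ignorability).** $(Y(0),Y(1))\perp T\mid X,S=0$.

**B1 (Tails and Dispersion).** Let $F_{x,t,s}$ be the law of the error $Y(t)-\mathbb E[Y(t)\mid X,S]$ given $X=x,S=s$. For both $t$ and almost every $x$,
$$F_{x,t,0}\preceq F^*,\qquad F_{x,t,1}\preceq F^*,\qquad aF_{x,t,1}\preceq F_{x,t,0}.$$

**B2 (Nuisance Estimates).** The analyst is given functions $\hat\mu,\hat e,\hat p$, with $|\hat\mu|\le M$ and $\hat e,\hat p\in[\kappa,1-\kappa]$, where $\hat e(x,0,s)+\hat e(x,1,s)=1$. For every $t,s$, each is within $r_n$ of its true counterpart in $L^q(P_X)$. The bound $r_n\ge0$ is known and tends to zero.

A *3-law* satisfies A1, A2, B1 and A3. A *4-law* satisfies A1, A2, B1 and A4. A $j$-law has $g=g_j$ and $\tau=\tau_j:=\mathbb Eg_j(X)$, where
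$$g_3(x)=\mu(x,1,1)-\mu(x,0,1),\qquad g_4(x)=g_3(x)+\{1-p(x)\}\{\delta(x,1)-\delta(x,0)\}.$$
The plug-in versions are $\hat g_3,\hat g_4,\hat\delta$.

**Discussion of Assumptions.** A2–A4 are as in the appendix of Parikh et al. (2023). Their main text states A3 and A4 for conditional means. Our impossibility results hold a fortiori for those versions, while our positive results need the versions above. Their A5 requires $Y\perp S\mid X,T,U$ for a latent real variable $U$. All our laws satisfy it, with $U$ a Borel encoding of $(Y(0),Y(1))$.

With $a=0$, B1 is only a tail bound. By Hölder's inequality, a uniform bound on a conditional error moment of order $m>2$ implies it, with $\Psi(\alpha)=C\min(\alpha,1-\alpha)^{1-1/m}$.

With $a=1$, B1 adds that trial participants are no more heterogeneous than the observational population. This holds if the two populations differ by an arbitrary covariate-dependent shift, or by such a shift plus extra mean-zero noise outside the trial. The dispersion condition is automatic under A3. It therefore restricts how external validity can fail and leaves confounding unrestricted.

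The functions in B2 are treated as fixed, as when one conditions on a separate training sample. No smoothness is assumed. They enter the results through
$$N=\min(n,r_n^{-q}),\qquad L=\log N .$$

## 4. The Exact Price of Double Resilience

Let $s_0=0$ and $s_k=1+a+\dots+a^{k-1}$. Define
$$D_n(e)=\min_{1\le k\le K}\frac{b(e^k)}{s_k},\qquad K=\Big\lceil\frac{L}{\log(1/e)}\Big\rceil,$$
$$\Delta_n=\int\{1-\hat p(x)\}\sum_{t=0}^1D_n\big(\hat e(x,t,0)\big)\,dP_X(x).$$

Fix an atomless $P_X$ and any sequence of functions $\hat p,\hat e$ as in B2. An estimator may use the sample and $(\hat\mu,\hat e,\hat p)$. Its loss is $|\hat\tau-\tau|$ for the average effect, or $\|\hat g-g\|_1$ for the conditional effect. Let $R_j$ be the supremum of its expected loss over all $j$-laws with covariate law $P_X$ and all $\hat\mu$ for which B2 holds.

**Theorem 1 (Exact Price).** *For either loss, as $n\to\infty$:*

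1. *Every estimator has $R_3+R_4\ge(1-o(1))\Delta_n$.*
2. *For each $\omega\in[0,1]$, the estimator of Section 6 has $R_3\le(\omega+o(1))\Delta_n$ and $R_4\le(1-\omega+o(1))\Delta_n$.*

*Consequently,*
$$\inf_{\text{estimators}}\max(R_3,R_4)=\big(\tfrac12+o(1)\big)\Delta_n .$$

To evaluate the formula, put
$$\Lambda=\int\{1-\hat p(x)\}\log\frac1{\hat e(x,0,0)\,\hat e(x,1,0)}\,dP_X(x).$$

| $a$ | Envelope | Behavior of $b$ | Asymptotic minimax risk |
|---|---|---|---|
| $0$ | any | nonincreasing | $\frac12\int(1-\hat p)\sum_tb(\hat e(x,t,0))\,dP_X$ |
| $1$ | Laplace, scale $\beta$ | $b(\alpha)\ge\beta\log(1/\alpha)$, with ratio $\to1$ as $\alpha\to0$ | $\beta\Lambda/2$ |
| $1$ | $\mathcal N(0,\beta^2)$ | $b(\alpha)\sim\beta\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$ | $\beta\Lambda/\sqrt{2L}$ |
| $1$ | $\pm\beta$, allowing all errors in $[-\beta,\beta]$ | $b(\alpha)=\beta$ for $\alpha\le1/2$ | $\beta\Lambda/(2L)$ |

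The first row makes the no-free-lunch theorem exact in its original setting. The second shows that the theorem survives under much stronger restrictions. In the last two rows the risk vanishes, and the nuisance rate enters the leading constant. For example, with bounded errors, an $L^2$ nuisance error of $n^{-1/4}$ doubles the risk relative to known nuisance functions.

Call the model *separating* if
$$a=1\qquad\text{and}\qquad\liminf_{\alpha\to0}\frac{b(\alpha)}{\log(1/\alpha)}=0 .$$
The second condition is what we mean by tails lighter than exponential. It holds whenever $F^*$ has an everywhere finite moment generating function.

**Theorem 2 (Boundary of the Impossibility).** *Fix any covariate law and any propensities satisfying A1.*

1. *If the model is separating, then $\sup_{\kappa\le e\le1-\kappa}D_n(e)\to0$. The estimators of Section 6 are then uniformly consistent over all 3-laws and 4-laws satisfying B2.*
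2. *Otherwise, some 3-law and some 4-law have the same observed distribution and different values of $\tau$. No estimator is consistent at both, even with known nuisance functions.*
3. *In either case, and for every $n$, no function of the sample is unbiased for $\tau$ at all 3-laws and 4-laws. The same holds for $g(x)$ at any given $x$.*

Part 3 implies the theorem of Parikh et al. (2023) in every model of the family, without using consistency.

## 5. Falsification Test for the Violated Assumption

Call an observed distribution *compatible* if, as measures,
$$e(x,t,0)\,Q_{x,t}\le P_{x,t}\qquad\text{for both }t\text{ and almost every }x.\tag{1}$$
The next lemma is the classical instrumental inequality in this setting.

**Lemma 1.** *Every observed distribution satisfying A1 arises from a law satisfying A2 and A4. In that law, $Y(t)$ given $X=x$ has law $P_{x,t}$ in the trial and $Q_{x,t}$ outside it. The distribution arises from a law satisfying A2 and A3 if and only if it is compatible. In that case $Y(t)$ given $X=x$ has law $P_{x,t}$ in both studies.*

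A 4-law with a large discrepancy $\delta>0$ must violate (1). To see why, center $P$ at zero. By (1), the top $e\alpha$ fraction of $P$ has mean at least that of the top $\alpha$ fraction of $Q$. By B1, the latter is at least $\delta$ plus $a$ times the mean of the top $\alpha$ fraction of $P$. After $k$ rounds, the top $e^k$ fraction of $P$ has mean at least $\delta s_k$, and the envelope caps this at $b(e^k)$. The data resolve tail probabilities down to about $1/N$, which explains the formula for $D_n$.

The test has two stages.

**Stage 1.** For each unit and each $t$, form
$$V_t=\big(X,\hat\mu(X,t,0),\hat\mu(X,t,1),\hat e(X,t,0),Y\big),$$
$$W_{t0}=\frac{(1-S)\mathbf 1\{T=t\}}{1-\hat p(X)},\qquad W_{t1}=\frac{S\,\mathbf 1\{T=t\}}{\hat p(X)\,\hat e(X,t,1)}.$$
For a box (a product of intervals) $B\subseteq\mathbb R^{d+4}$, put $\hat m_{ts}(B)=\mathbb P_n[W_{ts}\mathbf 1\{V_t\in B\}]$.

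**Stage 2.** Reject A3 if, for some $t$ and $B$,
$$\hat m_{t0}(B)>(1+L^{-2})\,\hat m_{t1}(B)+L^{3q+5}/N .\tag{2}$$

The test uses neither $a$ nor $F^*$.

**Theorem 3 (Sharp Threshold for Attribution).** *Assume A1 and B2, and fix $\varepsilon\in(0,1)$.*

1. *For large $n$, the rejection probability is at most $2/n$ at every compatible distribution, and so at every 3-law.*
2. *At each fixed incompatible distribution, the rejection probability tends to one.*
3. *For large $n$, the rejection probability is at least $1-2/n$ at every 4-law such that, for some $t$,*
$$P_X\big\{x:|\delta(x,t)|>(1+\varepsilon)D_n(\hat e(x,t,0))\big\}>L^{-2}.\tag{3}$$
4. *Suppose that $P_X$ is atomless and $|\hat\delta(x,t)|\le(1-\varepsilon)D_n(\hat e(x,t,0))$ for all $x,t$. For any test between the 3-laws and the 4-laws satisfying B2, the two worst-case error probabilities add up to at least $1-o(1)$.*

## 6. Treatment Effect Estimation

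Let $\hat\tau_j=\mathbb P_n\hat\phi_j$, where
$$\hat\phi_3=\sum_t(2t-1)\big[\hat\mu(X,t,1)+W_{t1}\{Y-\hat\mu(X,t,1)\}\big],$$
$$\hat\phi_4=\sum_t(2t-1)\Big[\hat\mu(X,t,S)+\frac{\mathbf 1\{T=t\}}{\hat e(X,t,S)}\{Y-\hat\mu(X,t,S)\}\Big].$$
Write $\phi_j$ for the same expressions with the true nuisance functions. Let $\hat\Gamma=\mathbb P_n|\hat g_4-\hat g_3|$, and let $\hat\Delta$ be $\Delta_n$ with $P_X$ replaced by the empirical law of $X$. Set
$$\hat\lambda=\begin{cases}1&\text{if the test rejects},\\ \min(1,\omega\hat\Delta/\hat\Gamma)&\text{otherwise},\end{cases}$$
reading the second line as $0$ when $\hat\Gamma=0$. The estimators in Theorem 1 are
$$\hat\tau=(1-\hat\lambda)\hat\tau_3+\hat\lambda\hat\tau_4,\qquad \hat g=(1-\hat\lambda)\hat g_3+\hat\lambda\hat g_4 .$$

The choice $\omega=1/2$ is asymptotically minimax. The choice $\omega=0$ trusts external validity unless the test rejects it. It needs neither $a$ nor $F^*$, and it is optimal law by law in the following sense.

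**Theorem 4 (Inference Without Knowing the Valid Assumption).** *Fix a 3-law or a 4-law satisfying B2, and take $\omega=0$. Let $j=3$ if its observed distribution is compatible, and $j=4$ otherwise.*

1. *$\hat\tau\to\tau_j$ in probability. Moreover $\tau_j=\tau$, unless some law satisfying A1–A3 has the same observed distribution and a different average effect. This exception never occurs in a separating model.*
2. *If $r_n=o(n^{-1/4})$ and $\operatorname{Var}\phi_j>0$, then $\sqrt n(\hat\tau-\tau_j)/\hat v^{1/2}\to\mathcal N(0,1)$ in distribution, where $\hat v$ is the sample variance of $(1-\hat\lambda)\hat\phi_3+\hat\lambda\hat\phi_4$.*

At an exceptional law, every estimator that is consistent under A3 fails. So no such estimator is consistent at more laws than $\hat\tau$. In a separating model, the Wald interval has correct asymptotic coverage at every 3-law and every 4-law. This coverage is pointwise, and the lower bound construction shows that it cannot be uniform.

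## 7. Conclusion

Not knowing whether external validity or ignorability holds costs $\Delta_n/2$ in asymptotic minimax risk. The cost vanishes exactly in the separating models, and there the data can attribute a discrepancy to its cause.

The positive results have limits. The condition $a=1$ is a substantive assumption. It fails, for example, for nondegenerate binary outcomes with different success probabilities in the two populations. The uniform rates are logarithmic at best, which Theorem 1 shows to be unavoidable. The slack in (2) was chosen for the asymptotic analysis, and use at realistic sample sizes would require a finer calibration.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

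Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? arXiv:2506.04194.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Dahabreh, I. J. et al. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. *Biometrics* 75.

De Bartolomeis, P., Abad, J., Donhauser, K. and Yang, F. (2023). Hidden yet quantifiable: a lower bound for confounding strength using randomized trials. arXiv:2312.03871.

Demirel, I., Hussain, Z., De Bartolomeis, P. and Sontag, D. (2025). Uncovering bias mechanisms in observational studies. arXiv:2506.01191.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118.

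García Meixide, C. and Ríos Insua, D. (2026). Identification multiplicity across study designs. arXiv:2611.29908.

Hussain, Z. et al. (2023). Falsification of internal and external validity in observational studies via conditional moment restrictions. arXiv:2301.13133.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Parikh, H., Morucci, M., Orlandi, V., Roy, S., Rudin, C. and Volfovsky, A. (2023). A double machine learning approach for combining experimental and observational studies. arXiv:2307.01449.

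Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Uncertainty in Artificial Intelligence*.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

## Appendix A. Theoretical Results

Constants $c,C>0$ depend only on $d,\kappa,q,M,F^*$. Unless a law is said to be fixed, asymptotic statements are uniform over laws, nuisance estimates and $e\in[\kappa,1-\kappa]$.

We use the following facts throughout. The function $\Psi$ is concave, symmetric about $1/2$, zero at $0$ and $1$, and positive in between. Hence $b$ is nonincreasing and $\Psi(\alpha)/(1-\alpha)$ is nondecreasing. The sequence $s_k/k$ is nonincreasing, and $K\le CL$. It follows that
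$$c/L\le D_n(e)\le b(\kappa),\qquad \Delta_n\ge c/L .\tag{4}$$
Finally, $r_n\le N^{-1/q}$ and $n\ge N$. So $r_n$ and $n^{-1/2}$ are eventually smaller than every power of $1/L$.

### A.1 Proof of Lemma 1

For A4, draw the two potential outcomes from the stated laws, independently of each other and of $T$, given $(X,S)$.

Under A2 and A3, for every Borel set $B$,
$$e(x,t,0)Q_{x,t}(B)=\Pr(T=t,Y(t)\in B\mid x,S=0)\le\Pr(Y(t)\in B\mid x,S=0)=P_{x,t}(B).$$

Conversely, (1) gives $P_{x,t}=e(x,t,0)Q_{x,t}+\{1-e(x,t,0)\}Q'_{x,t}$ for a probability kernel $Q'$. Given $X=x$, and independently of $S$, draw $T^*$ with $\Pr(T^*=t)=e(x,t,0)$. Given $T^*=t$, draw $Y(t)\sim Q_{x,t}$ and $Y(1-t)\sim Q'_{x,1-t}$. Set $T=T^*$ when $S=0$, and randomize $T$ independently according to $e(x,\cdot,1)$ when $S=1$. This law has the required properties. ∎

### A.2 The Tail Recursion and Its Extremal Laws

**Lemma 2 (Tail Recursion).** *Let $F_0,F_1$ have mean zero, with $F_0,F_1\preceq F^*$ and $aF_1\preceq F_0$. Let $e\in(0,1)$ and $\delta,\sigma\ge0$ satisfy*
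$$e\,F_0((u-\delta,\infty))\le F_1((u,\infty))+\sigma\qquad\text{for all }u.$$
*Then, for every $k\ge1$ with $\sigma<e^k$,*
$$\delta\Big(1-\frac{\sigma}{e^k}\Big)\le\frac{b(e^k)}{s_k}+\frac{2\Psi(\sigma)}{e^k}.$$

*Proof.* Write $z_i=z_{F_i}$ and $\Psi_i=\Psi_{F_i}$. Taking $u=z_1(v)$ in the hypothesis gives
$$\delta+z_0\big((v+\sigma)/e\big)\le z_1(v),\qquad0<v<e-\sigma .$$
For $1\le j\le k$, integrate over $v\in(0,e^j-\sigma)$:
$$\delta(e^j-\sigma)+e\Psi_0(e^{j-1})-e\Psi_0(\sigma/e)\le\Psi_1(e^j-\sigma).$$
We have $\Psi_0\ge a\Psi_1$. By concavity, $e\Psi_0(\sigma/e)\le e\Psi(\sigma/e)\le\Psi(\sigma)$. Since $z_1$ is nonincreasing,
$$\Psi_1(e^j)-\Psi_1(e^j-\sigma)\ge\int_{1-\sigma}^1z_1=-\Psi_1(1-\sigma)\ge-\Psi(\sigma).$$
Therefore the numbers $c_j=\Psi_1(e^j)/e^j$ satisfy $c_0=0$ and
$$c_j\ge ac_{j-1}+\gamma,\qquad\gamma=\delta(1-\sigma/e^k)-2\Psi(\sigma)/e^k .$$
Thus $\gamma s_k\le c_k\le b(e^k)$. ∎

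**Lemma 3 (Extremal Laws).** *For $e\in(0,1)$ and $\delta\ge0$, set $u_0=-e\delta/(1-e)$ and $u_{i+1}=\delta+au_i$. Define*
$$H_k=\sum_{i=0}^{k-1}(1-e)e^i\langle u_i\rangle+e^k\langle\delta s_k\rangle,\qquad H_\infty=\sum_{i=0}^\infty(1-e)e^i\langle u_i\rangle .$$
*For $0\le k\le\infty$, the law $H_k$ has mean zero and*
$$H_{k+1}=(1-e)\langle u_0\rangle+e\,(\delta+aH_k),\tag{5}$$
*where the right side is a mixture with weights $1-e$ and $e$. If $\delta s_i\le b(e^i)$ for all integers $1\le i\le k$, then $H_k\preceq F^*$.*

*Proof.* Identity (5) follows from $s_{k+1}=1+as_k$. Since $(1-e)u_0+e\delta=0$, the mean of $H_{k+1}$ is $ea$ times that of $H_k$. Now $H_0=\langle0\rangle$, and $H_\infty$ is integrable because $u_i=\delta s_i+a^iu_0$ grows at most linearly. So all the means vanish.

The atoms are listed in nondecreasing order, since $u_{i+1}-u_i=a^i\{\delta-(1-a)u_0\}\ge0$ and $u_{k-1}\le\delta s_k$. Iterating (5), the top $e^i$ fraction of $H_k$ has law $\delta s_i+a^iH_{k-i}$. Hence $\Psi_{H_k}(e^i)=e^i\delta s_i\le\Psi(e^i)$ for $0\le i\le k$. The function $\Psi_{H_k}$ is linear between these points, and also on $[0,e^k]$ when $k$ is finite. Concavity of $\Psi$ gives $\Psi_{H_k}\le\Psi$. ∎

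### A.3 Indistinguishable Priors

**Lemma 4.** *Under the conditions of Theorem 3(4), for large $n$ there are priors $\pi_3,\pi_4$ with two properties. Each $\pi_j$ is supported on $j$-laws that have covariate law $P_X$ and satisfy B2. The two resulting distributions of the sample are at total variation distance $o(1)$.*

*Proof.* Take the true propensities to be $\hat p,\hat e$. By Lemma 1, it suffices to specify the pairs $(P_{x,t},Q_{x,t})$.

Fix $(x,t)$, write $e=\hat e(x,t,0)$ and $\delta=\hat\delta(x,t)$, and measure outcomes from the origin $\hat\mu(x,t,1)$. We take $\delta\ge0$, and reflect the construction when $\delta<0$. Put
$$J=\Big\lceil\frac{L+(q+1)\log L}{\log(1/e)}\Big\rceil,\qquad w=e^J\le\frac1{NL^{q+1}} .$$
For $K<i\le J+1$ we have $b(e^i)/s_i\ge(K/i)\,b(e^K)/s_K$. Since $K/(J+1)\to1$, for large $n$
$$\min_{1\le i\le J+1}b(e^i)/s_i\ge(1-\varepsilon)D_n(e)\ge\delta .$$
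So $H_J,H_{J+1}\preceq F^*$ by Lemma 3. Consider the pairs
$$\Pi_3=(H_{J+1},\ \delta+aH_J),\qquad\Pi_4=(H_J,\ \delta+aH_J).$$
The first satisfies (1), by (5). It defines a 3-law with error law $H_{J+1}$ in both studies. The second defines a 4-law with error laws $H_J$ in the trial and $aH_J$ outside it. Both pairs have means $(0,\delta)$, so all nuisance estimates are exact. Also,
$$H_{J+1}+w\langle\delta s_J\rangle=H_J+w\big\{(1-e)\langle u_J\rangle+e\langle\delta s_{J+1}\rangle\big\}.\tag{6}$$

*Case $N=n$.* Use these two laws. By (6), the total variation distance between the samples is at most $n\sup_{x,t}w\le L^{-q-1}$.

*Case $N=r_n^{-q}<n$.* Partition $\mathbb R^d$ into $n^3$ cells of equal probability, and give each cell an independent uniform variable $\xi$ on $[0,1]$. Under $\pi_j$, use $\Pi_j$ at $(x,t)$ when the cell of $x$ has $\xi>w/(1+w)$. Otherwise:

- under $\pi_3$, use $(\langle\delta s_J\rangle,\langle\delta s_J\rangle)$;
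- under $\pi_4$, use $(\langle\delta s_{J+1}\rangle,\langle\delta s_J\rangle)$ if $\xi\le ew/(1+w)$, and $(\langle u_J\rangle,\langle\delta s_J\rangle)$ if not.

The new pairs have zero errors, and the pair used by $\pi_3$ satisfies (1). So every draw from $\pi_j$ is a $j$-law.

Averaged over $\xi$, the trial laws under the two priors agree by (6). The observational laws agree by construction. Hence the two distributions of the sample coincide given that the $n$ covariates fall in distinct cells. This event has probability at least $1-1/n$.

The new pairs change the regression functions by at most $CL$. Under either prior, therefore,
$$\mathbb E\|\mu(\cdot,t,s)-\hat\mu(\cdot,t,s)\|_q^q\le\frac{(CL)^q}{NL^{q+1}}=o(r_n^q).$$
By Markov's inequality, B2 holds with prior probability $1-o(1)$. Conditioning each prior on B2 changes it by $o(1)$ in total variation. ∎

### A.4 Proof of Theorem 3

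Part 4 follows directly from Lemma 4. For the other parts, put $\eta=L^{-3}$.

**Step 1: Uniform relative deviations.** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets with growth function $\mathcal S$, and let $v=4\{\log\mathcal S(2n)+\log(4n)\}/n$. With probability at least $1-2/n$, every set in the class has probability $\pi$ and empirical frequency $\hat\pi$ satisfying
$$\pi\le\hat\pi+\sqrt{v\pi},\qquad\hat\pi\le\pi+\sqrt{v\hat\pi}.$$
By the arithmetic–geometric mean inequality, each of $\pi,\hat\pi$ is then at most $1+\eta$ times the other, plus $v/\eta$.

Apply this to the sets $\{V_t\in B,\ W_{ts}>y\}$, over all $t,s,B,y$, and call the resulting event $\mathcal E$. Here $\mathcal S(2n)\le4(2n+1)^{2(d+5)}$, so $v\le C(\log n)/n\le CL/N$. Integrating over $y\in[0,\kappa^{-2}]$ gives the same comparison between $\hat m_{ts}(B)$ and its expectation, with additive term $CL^4/N$.

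Let $G$ be the set of $x$ at which every nuisance error is at most $\eta$. By Markov's inequality, $P_X(G^c)\le CL^{3q}/N$. Let $B_x$ be the set of outcomes for which $V_t\in B$ when $X=x$, and define
$$m_{t0}(B)=\int_Ge(x,t,0)\,Q_{x,t}(B_x)\,dP_X,\qquad m_{t1}(B)=\int_GP_{x,t}(B_x)\,dP_X .$$
The expectation of $\hat m_{ts}(B)$ is the corresponding integral over all $x$, with an extra factor. This factor is $(1-p)/(1-\hat p)$ for $s=0$, and $p\,e(\cdot,t,1)/\{\hat p\,\hat e(\cdot,t,1)\}$ for $s=1$. Both factors are bounded, and both are $1+O(\eta)$ on $G$. So on $\mathcal E$, for all $t,s$ and all boxes,
$$\hat m_{ts}\le(1+C\eta)m_{ts}+\frac{CL^{3q+4}}N,\qquad m_{ts}\le(1+C\eta)\hat m_{ts}+\frac{CL^{3q+4}}N .\tag{7}$$

**Step 2: Parts 1 and 2.** Compatibility gives $m_{t0}\le m_{t1}$. For large $n$, (7) then excludes (2) on $\mathcal E$.

If (1) fails, then for some $t$ the measure $e(x,t,0)Q_{x,t}(dy)P_X(dx)$ exceeds $P_{x,t}(dy)P_X(dx)$ on some box in $\mathbb R^{d+1}$. Otherwise the reverse inequality would extend from boxes to all Borel sets, and (1) would hold. Let $B$ be this box with the three remaining coordinates unrestricted. Then $m_{t0}(B)-m_{t1}(B)$ has a positive limit, so (7) forces (2) on $\mathcal E$ for large $n$.

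**Step 3: Localization.** Take a 4-law, and suppose that $\mathcal E$ occurs and the test does not reject. We show that (3) then fails for large $n$, which proves part 3. By (7), every box satisfies
$$m_{t0}(B)\le(1+2L^{-2})\,m_{t1}(B)+2L^{3q+5}/N .\tag{8}$$

Fix $t$. Partition the range of $(\hat\mu(\cdot,t,0),\hat\mu(\cdot,t,1),\hat e(\cdot,t,0))$ into at most $C\eta^{-3}$ cubes of side $\eta$. A *stratum* is the intersection of $G$ with the preimage of a cube. The set $G^c$ and the strata of probability below $\eta^4$ have total probability $O(\eta)$, which is less than $L^{-2}$. It therefore suffices to prove
$$|\delta(x,t)|\le(1+o(1))D_n(e),\qquad e:=\hat e(x,t,0),\tag{9}$$
for every $x$ in a stratum $I$ with $P_X(I)\ge\eta^4$.

Replacing $Y$ by $-Y$ if necessary, take $\delta(x,t)\ge0$. By (4), we may assume that $\delta':=\delta(x,t)-6\eta\ge0$.

Let $F_s$ be the average of $F_{x',t,s}$ over $x'\sim P_X(\cdot\mid I)$. These averages inherit the three order relations in B1. Under A2 and A4,
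$$Q_{x',t}=\mu(x',t,0)+F_{x',t,0},\qquad P_{x',t}=\mu(x',t,1)+F_{x',t,1}.$$
For $x'\in I$ we have $|\mu(x',t,s)-\mu(x,t,s)|\le3\eta$ and $e(x',t,0)\ge e-2\eta$. Apply (8) to the box given by the cube of $I$ and the condition $Y>u+\mu(x,t,1)+3\eta$, and divide by $P_X(I)$. For every $u$, this gives
$$\tilde e\,F_0((u-\delta',\infty))\le F_1((u,\infty))+\sigma,\qquad\tilde e=\frac{e-2\eta}{1+2L^{-2}},\quad\sigma=\frac{2L^{3q+17}}N .\tag{10}$$

**Step 4: Choosing the number of iterations.** We claim that some $k\in\{1,\dots,K\}$ satisfies
$$\frac{b(e^k)}{s_k}\le(1+o(1))D_n(e),\qquad\frac{\sigma+\Psi(\sigma)}{e^k}=o(1/L).\tag{11}$$
Let $k^*$ attain the minimum defining $D_n(e)$.

If $k^*\le\sqrt L$, take $k=k^*$. The Cauchy–Schwarz inequality gives $\Psi(\sigma)\le C\sqrt\sigma$, and $e^{-k}\le\kappa^{-\sqrt L}=N^{o(1)}$. So (11) holds.

If $k^*>\sqrt L$, take $k=k^*-\lceil L^{1/4}\rceil$. Then $b(e^k)/s_k\le(k^*/k)D_n(e)$, which gives the first part of (11). For the second, put $\alpha=e^{k^*}$. We have $\kappa/N\le\alpha\le1-\kappa$ and $b(\alpha)=s_{k^*}D_n(e)\le CL$. If $\sigma\ge\alpha$, then $\Psi(\sigma)\le\sigma b(\alpha)$. If $\sigma<\alpha$, then $\Psi(\sigma)\le\Psi(\alpha)/(1-\alpha)\le\alpha b(\alpha)/\kappa$. In both cases
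$$\sigma+\Psi(\sigma)\le CL^{3q+18}\alpha .$$
Since $\alpha/e^k\le(1-\kappa)^{L^{1/4}}$, (11) follows.

**Step 5: Conclusion.** Since $k\le CL$, we have $\tilde e^k=(1-O(1/L))e^k$. Monotonicity of $\Psi(\alpha)/(1-\alpha)$ gives
$$b(\tilde e^k)\le b(e^k)\,\frac{e^k(1-\tilde e^k)}{\tilde e^k(1-e^k)}=(1+O(1/L))\,b(e^k).$$
Apply Lemma 2 to (10) and use (11). The result is $\delta'\le(1+o(1))D_n(e)+o(1/L)$. With (4), this proves (9). ∎

### A.5 Proof of Theorem 1

B2 implies $\|\hat g_j-g_j\|_1\le Cr_n$ for $j=3,4$.

**Lower bound.** Fix $\varepsilon\in(0,1)$ and choose
$$\hat\mu(x,t,1)=0,\qquad\hat\mu(x,t,0)=(2t-1)(1-\varepsilon)D_n(\hat e(x,t,0)).$$
These functions are bounded by $M$, by (4). They give $\hat g_3=0$, $\hat g_4\ge0$ and $\int\hat g_4\,dP_X=(1-\varepsilon)\Delta_n$.

Let $\mathbb M_3,\mathbb M_4$ be the distributions of the sample under the priors of Lemma 4. Every law in the support of $\pi_j$ has $\|g-\hat g_j\|_1\le Cr_n$. For any estimator $\tilde g$, the triangle inequality gives
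$$R_3+R_4\ge\sum_{j=3}^4\int\|\tilde g-\hat g_j\|_1\,d\mathbb M_j-Cr_n\ge(1-\varepsilon)\Delta_n\{1-\mathrm{TV}(\mathbb M_3,\mathbb M_4)\}-Cr_n .$$
The same argument applies to an estimator of $\tau$, with $\int\hat g_j\,dP_X$ in place of $\hat g_j$. Since $r_n=o(\Delta_n)$ and $\varepsilon$ is arbitrary, part 1 follows.

**Upper bound.** The mean $\mathbb E[Y(t)\mid X,S]$ equals $\mu(X,t,1)$ for a 3-law and $\mu(X,t,S)$ for a 4-law. Hence B1 and B2 give $\mathbb EY^2\le C$ and $\mathbb E\hat\phi_j^2\le C$. By iterated expectation,
$$\mathbb E\hat\phi_3-\tau_3=\sum_t(2t-1)\,\mathbb E\Big[(\hat\mu-\mu)(X,t,1)\Big\{1-\frac{p(X)e(X,t,1)}{\hat p(X)\hat e(X,t,1)}\Big\}\Big],$$
$$\mathbb E\hat\phi_4-\tau_4=\sum_t(2t-1)\,\mathbb E\Big[(\hat\mu-\mu)(X,t,S)\Big\{1-\frac{e(X,t,S)}{\hat e(X,t,S)}\Big\}\Big].$$
The Cauchy–Schwarz inequality gives
$$|\mathbb E\hat\phi_j-\tau_j|\le Cr_n^2 .\tag{12}$$

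Let $\Gamma=\|g_4-g_3\|_1$, so that $|\tau_4-\tau_3|\le\Gamma$. Put
$$Z=\sum_{j=3}^4\big(|\hat\tau_j-\tau_j|+\|\hat g_j-g_j\|_1\big)+|\hat\Gamma-\Gamma|+|\hat\Delta-\Delta_n| .$$
Then $\mathbb EZ\le C(n^{-1/2}+r_n)=o(\Delta_n)$. Either loss is at most $\hat\lambda\hat\Gamma+Z$ at a 3-law, and at most $(1-\hat\lambda)\hat\Gamma+Z$ at a 4-law. Also $\hat\Gamma\le4M$.

At a 3-law, $\hat\lambda\hat\Gamma\le\omega\hat\Delta+4M\,\mathbf 1\{\text{rejection}\}$. Theorem 3(1) gives $R_3\le(\omega+o(1))\Delta_n$.

At a 4-law,
$$(1-\hat\lambda)\hat\Gamma=(\hat\Gamma-\omega\hat\Delta)_+\,\mathbf 1\{\text{no rejection}\}.$$
If (3) holds for some $t$, this has expectation at most $8M/n$, by Theorem 3(3). Otherwise, for each $t$, we have $|\delta(x,t)|\le(1+\varepsilon)D_n(\hat e(x,t,0))$ outside a set of probability at most $L^{-2}$. The integral of $|\delta(\cdot,t)|$ over that set is at most $2ML^{-2}+2r_n$. Thus $\Gamma\le(1+\varepsilon)\Delta_n+C(L^{-2}+r_n)$, and
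$$(\hat\Gamma-\omega\hat\Delta)_+\le(1+\varepsilon-\omega)\Delta_n+o(\Delta_n)+Z .$$
Since $\varepsilon$ is arbitrary, $R_4\le(1-\omega+o(1))\Delta_n$. The upper bound did not use that $P_X$ is atomless. ∎

### A.6 Proof of Theorem 2

**Part 1.** Given $\varepsilon>0$, choose $\alpha\le\kappa^2$ with $b(\alpha)\le\varepsilon\log(1/\alpha)$. Let $k=\lfloor\log(1/\alpha)/\log(1/e)\rfloor$. Then $e^k\ge\alpha$ and $k\ge\log(1/\alpha)/\{2\log(1/e)\}$. Once $N\ge1/\alpha$ we also have $k\le K$, so
$$D_n(e)\le b(\alpha)/k\le2\varepsilon\log(1/\kappa).$$
Uniform consistency follows from the upper bound in Theorem 1.

**Part 2.** Let $D_\infty(e)=\inf_{k\ge1}b(e^k)/s_k$. If $a<1$, then $D_\infty(e)\ge(1-a)b(e)>0$. If $a=1$ and the model is not separating, then $\liminf_kb(e^k)/k>0$, so again $D_\infty(e)>0$.

Set $Y(0)=0$. For $t=1$, use the pair $(H_\infty,\delta+aH_\infty)$ with $e=e(x,1,0)$ and $\delta=D_\infty(e)$. By Lemmas 1 and 3, this observed distribution arises from both a 3-law and a 4-law. Their average effects differ by $\int(1-p)D_\infty(e(x,1,0))\,dP_X>0$.

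**Part 3.** Let $\beta=2\Psi(1/2)$. Every mean-zero law $F$ on $[-\beta,\beta]$ has $\Psi_F(\alpha)\le\beta\min(\alpha,1-\alpha)\le\Psi(\alpha)$.

Set $Y(0)=0$. Let $P_{x,1}$ and $Q_{x,1}$ be the laws on $\{0,\beta\}$ that give $\beta$ probability $u$ and $v$, respectively. For $(u,v)$ in a neighborhood of $(1/2,1/2)$, inequality (1) holds, so the distribution arises from a 3-law with $g\equiv\tau=\beta u$.

An unbiased estimator is integrable at $(1/2,1/2)$. It is then integrable at every $(u,v)\in[0,1]^2$, because the likelihood ratio is at most $2^n$. Its expectation is a polynomial in $(u,v)$. This polynomial equals $\beta u$ on an open set, and hence everywhere.

At $(u,v)=(0,1)$ the expectation is therefore zero. But this distribution arises from a 4-law with zero errors, for which $g(x)=\beta\{1-p(x)\}>0$ and $\tau>0$. This contradicts unbiasedness. ∎

### A.7 Proof of Theorem 4

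By Theorem 3(1) and (2), with probability tending to one we have $\hat\lambda=0$ if $j=3$ and $\hat\lambda=1$ if $j=4$. Together with the bound on $\mathbb EZ$ in Section A.5, this gives $\hat\tau\to\tau_j$ in probability.

A 3-law is compatible and has $\tau=\tau_3$. An incompatible 4-law has $\tau=\tau_4$. By Lemma 1, a compatible 4-law shares its observed distribution with a law satisfying A1–A3, whose average effect is $\tau_3$. This gives the stated exception.

In a separating model, apply Lemma 2 with $\sigma=0$ to a compatible 4-law and to its reflection. It gives $|\delta(x,t)|\le D_\infty(e(x,t,0))$ almost everywhere, and the right side is zero by Theorem 2(1). So $\tau_3=\tau_4$, and part 1 is proved.

For part 2, the weights in $\hat\phi_j$ are bounded and converge in probability, $\hat\mu\to\mu$ in $L^2$, and $Y$ is square integrable. Dominated convergence gives $\mathbb E(\hat\phi_j-\phi_j)^2\to0$. By Chebyshev's inequality and (12),
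$$\sqrt n(\hat\tau_j-\tau_j)=\sqrt n(\mathbb P_n\phi_j-\tau_j)+o_p(1).$$
The same $L^2$ convergence shows that the sample variance of $\hat\phi_j$ tends to $\operatorname{Var}\phi_j$ in probability. The central limit theorem and Slutsky's lemma complete the proof. ∎
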